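# Sharp sample-size rates for model-free stochastic linear quadratic control of reachable systems with heavy-tailed multiplicative and additive noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the discounted linear quadratic regulation (LQR) gain of an unknown discrete-time system can be learned when the multiplicative noise has only $p>2$ moments and the independent additive noise has only $q\ge2$. The data are $N$ trajectories of length $K$, generated by inputs with a bounded average $r$th moment, $r\ge2$. We assume that the system is reachable with positive probability, that the optimal gain is stabilizing, and that either $K$ is fixed or the open loop is mean square stable. For fixed dimensions and known bounds on the system class, we give an error bound for every such $(p,q,r)$. A lower bound, proved for identity cost weights, matches it in $NK$ and in the confidence level, logarithmic factors included. The method combines a ratio of weighted empirical characteristic functions with one semidefinite program. With Gaussian or bounded exploration of fixed intensity, the rate $(NK)^{-1/2}$ requires four moments of both noises. Under a bound on the average input power alone, it is also attainable for $q<4$, exactly when $1/p+1/q<1/2$. A polynomial rate remains possible when the additive noise has only a variance, whereas no uniform rate exists for $p=2$.

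*Key words:* Heavy-tailed noise; Minimax rate; Model-free design; Multiplicative noise; Semidefinite programming.

## 1 Introduction

The LQR problem with multiplicative noise describes plants whose coefficients fluctuate at random. For a known model, it is solved by a generalized Riccati equation or by a semidefinite program (SDP) (Ait Rami & Zhou, 2000). For an unknown model, one may learn the Q-function from data. Lee and Hu (2019) connected Q-learning with Lagrangian duality, and Farjadnasab and Babazadeh (2022) obtained a model-free SDP for deterministic systems. Lai, Xiong, and Shu (2023) developed Q-learning in the presence of both multiplicative and additive noises.

Finite-sample guarantees under multiplicative noise have relied on light tails. Xing, Gravell, He, Johansson, and Summers (2022) bounded the least-squares identification error for bounded systems. Coppens and Patrinos (2020, 2022) obtained a cost gap inversely proportional to the number of independent samples for light-tailed noise. Di and Lamperski (2021) gave confidence sets from one trajectory. Liu and Wang (2026) proved asymptotic normality in continuous time, with Brownian noise and bounded twelfth moments of the state. Heavy tails have been treated for purely additive noise (Kanakeri & Mitra, 2025; Yang & Shin, 2026), where the optimal gain does not depend on any noise variance.

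The closest work is Guo, Jiang, and Zhang (2025), who proposed a non-iterative model-free SDP for the system considered here. Their Theorem 4 states a gain error of order $(NK)^{-1/2}$, up to logarithmic factors, under finite noise variances and conditions on the realized data. Its proof treats the data as sub-exponential, which finite variances do not imply, and discards a term due to the additive noise. This leaves open when that rate is attainable and what replaces it otherwise.

We answer both questions under Assumptions 1–3 below. They require independent noises with $p$ and $q$ moments, a stabilizing optimal gain, reachability with positive probability, and either fixed $K$ or a mean square stable open loop. The contributions are the following.

1) For $p>2$ and $q,r\ge2$, a single data-based SDP gives a stabilizing gain with error $O(\varepsilon(T))$ and cost gap $O(\varepsilon(T)^2)$, with probability $1-\beta$ (Theorem 2). Here $T=NK/\ln(1/\beta)$ is large enough, and $\varepsilon$ is given in (7). The rate $T^{-1/2}$ holds with four moments of both noises. Under a power constraint, it holds for any $q>2$ once $p$ is large enough.

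2) For identity cost weights, no method has a smaller worst-case order, even with adaptive inputs (Theorem 3). For $p=2$, the worst-case error does not tend to zero.

3) When $q<\min\{p,4\}$, probing at several amplitudes has a strictly better worst-case order than Gaussian or sinusoidal probing of fixed intensity, although both have bounded average power (Section 6).

The scope of the method is as follows.

- It does not measure the noises or estimate the additive noise covariance.
- It needs no stabilizing controller when $K$ is fixed. For a mean square stable plant, one trajectory suffices.
- It chooses its own inputs and, unlike the algorithm of Guo et al. (2025), uses the parameters of the system class.
- Its weights require $(n+m)$-dimensional integrals. We do not optimize the dependence of the error or the computation on the dimensions.

*Notations:* $\mathcal S^n$ is the space of symmetric $n\times n$ matrices, $\oplus$ is the direct sum, and $\operatorname{col}$ stacks its arguments. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $d=n+m$, $\bar p=\lceil p\rceil$, $p_4=\min\{p,4\}$ and $\mathrm i=\sqrt{-1}$. The uniform distribution on $[-1,1]^d$ is $\nu$. Positive constants $c,C,T_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters $n,m,p,q,r,h,\kappa,\alpha,W$ introduced below.

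## 2 Problem formulation and preliminaries

Consider the system

$$x_{k+1}=Ax_k+Bu_k+(A_1x_k+B_1u_k)v_k+w_k=\Xi_kz_k+w_k, \tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $z_k=\operatorname{col}(x_k,u_k)$ and $\Xi_k=[A\ B]+v_k[A_1\ B_1]$. Fix $p,q\ge2$ and $\kappa\ge1$.

**Assumption 1.**

(i) The variables $x_0,v_0,w_0,v_1,w_1,\dots$ are independent. The $v_k$ are identically distributed scalars with mean zero and variance $\sigma>0$. The $w_k$ are identically distributed with mean zero and covariance $\Sigma$.

(ii) The moments $\mathbb E|v_k|^p$, $\mathbb E\|w_k\|^q$, $\mathbb E\|x_0\|^2$ and the norms of $A,B,A_1,B_1$ are at most $\kappa$.

Define

$$\mathscr G(M)=\mathbb E[\Xi_k^\top M\Xi_k],\qquad \overline L=\operatorname{col}(I,L),\qquad \mathscr G_L(M)=\overline L^\top\mathscr G(M)\overline L.$$

A gain $L$ is *admissible* if $u_k=Lx_k$ makes (1) mean square stable. Equivalently, the spectral radius of $\mathscr G_L$ is less than one, or $Y-\mathscr G_L(Y)\succ0$ for some $Y\succ0$ (Lai et al., 2023). Given $\alpha\in(0,1)$ and $W=Q\oplus R$ with $Q\succeq0$ and $R\succ0$, the cost of $L$ is

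$$J(L)=\sum_{k\ge0}\alpha^k\,\mathbb E[z_k^\top Wz_k]. \tag{2}$$

The associated Riccati equation, Q-function matrix and gain are

$$P^*=H^*_{11}-H^*_{12}(H^*_{22})^{-1}H_{12}^{*\top},\qquad H^*=W+\alpha\mathscr G(P^*),\qquad L^*=-(H^*_{22})^{-1}H_{12}^{*\top}. \tag{3}$$

**Assumption 2.** Equation (3) has a solution $0\preceq P^*\preceq\kappa I$, and $Y-\mathscr G_{L^*}(Y)\succeq I$ for some $I\preceq Y\preceq\kappa I$.

This is a quantitative form of the admissibility of $L^*$, which discounting does not guarantee. Put $\mathscr T(M)=W+\alpha\mathscr G(M)-M\oplus0$. Completing the square gives

$$\mathscr T(P^*)=[-L^*\ \ I]^\top H^*_{22}[-L^*\ \ I]. \tag{4}$$

The expectation of $z_k^\top Wz_k+\alpha x_{k+1}^\top P^*x_{k+1}-x_k^\top P^*x_k$ equals $\mathbb E[z_k^\top\mathscr T(P^*)z_k]+\alpha\operatorname{Tr}(P^*\Sigma)$. Summing with weights $\alpha^k$ shows that every admissible $L$ satisfies

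$$J(L)-J(L^*)=\operatorname{Tr}\big((L-L^*)^\top H^*_{22}(L-L^*)X_L\big),\qquad X_L=\sum_{k\ge0}\alpha^k\mathbb E[x_kx_k^\top]. \tag{5}$$

Thus $L^*$ is optimal among admissible gains.

The learner runs $N$ trajectories of length $K$ in succession, with independent initial states and noises. Fix an integer $h$ with $2\le h\le K$. Let $\mathcal C$ be the random matrix mapping $\operatorname{col}(u_0,\dots,u_{h-2})$ to $x_{h-1}$ when $x_0=0$ and $w\equiv0$. Let $\Phi=(A+v_{h-1}A_1)\cdots(A+v_0A_1)$.

**Assumption 3.**

(i) $\mathbb P(\mathcal C\mathcal C^\top\succeq I/\kappa)\ge1/\kappa$.

(ii) Either $K=h$, or $\mathbb E[\Phi^\top\Phi]\preceq I/4$.

**Remark 1.** Part (i) holds for some $\kappa$ if $(A,B)$ is controllable, $h\ge n+1$ and $v_k$ has infinite support. Indeed, $\det(\mathcal C\mathcal C^\top)$ is then a nonzero polynomial in the noises, so it cannot vanish on the product of their supports. The first alternative in (ii) allows unstable plants. The second holds for large $h$ whenever the open loop is mean square stable.

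Some excitation condition is needed to recover $H^*$. Take $x^1_{k+1}=w^1_k$ and $x^2_{k+1}=u_k+x_k^1v_k+w_k^2$, with independent random signs $x_0^1,w_k^1$ and Gaussian $v_k,w_k^2$. The data determine only $\sigma+\operatorname{Var}(w^2_k)$, while $P^*=\operatorname{diag}(1+\alpha\sigma,1)$ for $Q=I$.

Let $\mathfrak S$ be the class of systems satisfying Assumptions 1–3.

**Problem 1** (Learning problem). Fix $r\ge2$ and $\beta\in(0,0.1)$. Choose each input from past data and independent randomness, subject to

$$\frac1{NK}\sum_{i=1}^N\sum_{k=0}^{K-1}\mathbb E\|u_k^{(i)}\|^r\le\kappa\quad\text{for every system in }\mathfrak S. \tag{6}$$

Return a gain $\hat L$ that is as close as possible to $L^*$ with probability $1-\beta$, uniformly over $\mathfrak S$.

The case $r=2$ is a power constraint. Gaussian or bounded inputs of fixed intensity satisfy (6) for any $r$, with a suitable $\kappa$. Set

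$$T=\frac{NK}{\ln(1/\beta)},\qquad \gamma=\min\{r,q\}\max\{p/q-1,\,0\}.$$

The answer to Problem 1 will be expressed through

$$\varepsilon(T)=\begin{cases}
T^{-1/2}, & \text{(a) } \min\{p,q\}\ge4\ \text{ or }\ p-4>\gamma,\\
(\ln T/T)^{1/2}, & \text{(b) } q<4\ \text{ and }\ p-4=\gamma,\\
T^{-(p-2)/(p+\gamma)}, & \text{(c) } p-4<\gamma,\ \text{ except when } r=q<p,\\
(T\ln T)^{-(p-2)/(p+\gamma)}, & \text{(d) } p-4<\gamma\ \text{ and }\ r=q<p.
\end{cases} \tag{7}$$

These cases are disjoint and exhaustive. Case (b) forces $r<q<4<p$.

Two known inequalities will be used.

**Lemma 1** (Ball, Carlen, & Lieb, 1994). In a complex $L^e$ space with $2\le e<\infty$,

$$\|X+Z\|^2+\|X-Z\|^2\le2\|X\|^2+2(e-1)\|Z\|^2.$$

If $X$ is fixed and $Z$ is random with mean zero, Jensen's inequality and symmetrization with an independent copy of $Z$ give $\mathbb E\|X+Z\|^2\le\|X\|^2+4(e-1)\mathbb E\|Z\|^2$.

**Lemma 2** (Bretagnolle–Huber inequality; Tsybakov, 2009, Lemma 2.6). For probability measures $\mathbb P,\mathbb P'$ and any event $E$,

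$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P'\|\mathbb P)).$$

## 3 Model-based stochastic LQR via a perturbed SDP

This section reduces the control problem to the estimation of $\mathscr G$. Let $\hat{\mathscr G}:\mathcal S^n\to\mathcal S^d$ be a linear map. It need not preserve positive semidefiniteness.

**Problem 2.** SDP in the variables $F\in\mathcal S^d$ and $M\in\mathcal S^n$:

$$\text{Maximize }\operatorname{Tr}(M)\quad\text{subject to}\quad F=W+\alpha\hat{\mathscr G}(M),\qquad \begin{bmatrix}F_{11}-M&F_{12}\\F_{12}^\top&F_{22}\end{bmatrix}\succeq0.$$

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that $\|(\hat{\mathscr G}-\mathscr G)(M)\|\le\delta\|M\|$ for all $M$, where $\delta\le c$. Then Problem 2 has an optimal point. For every optimal point $(\hat F,\hat M)$, the gain $\hat L=-\hat F_{22}^{-1}\hat F_{12}^\top$ is well defined and admissible, and

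$$\|\hat M-P^*\|+\|\hat F-H^*\|+\|\hat L-L^*\|_F\le C\delta,\qquad J(\hat L)-J(L^*)\le C\delta^2.$$

**Proof.** For $\delta'\ge0$, let $M'=P^*-\delta'Y$, and write $z=\operatorname{col}(x,L^*x+e)$. By (4) and Assumption 2, for small $\delta'$,

$$z^\top\mathscr T(M')z\ge\lambda_{\min}(R)\|e\|^2+\delta'\|x\|^2-C\delta'(\|x\|\|e\|+\|e\|^2)\ge c\delta'\|z\|^2.$$

Hence $M'$ is feasible when $\delta'$ is a sufficiently large constant multiple of $\delta$.

Now let $M$ be feasible with $\operatorname{Tr}M\ge\operatorname{Tr}M'$. Then $\mathscr T(M)\succeq-\delta\|M\|I$. Congruence by $\overline{L^*}$ and (4) give

$$(\mathrm{Id}-\alpha\mathscr G_{L^*})(P^*-M)\succeq-C\delta\|M\|I.$$

The inverse $\sum_k\alpha^k\mathscr G_{L^*}^k$ preserves the semidefinite order and maps $I$ to a matrix bounded by $Y$. Therefore $P^*-M\succeq-C\delta\|M\|I$. Since $\operatorname{Tr}(P^*-M)\le C\delta$, it follows that $\|P^*-M\|\le C\delta(1+\|M\|)$. For small $\delta$, this gives $\|P^*-M\|\le C\delta$.

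The set of such $M$ is thus nonempty and compact, so a maximizer exists, and every maximizer obeys this bound. The bounds on $\hat F$ and $\hat L$ follow because $H^*_{22}\succeq R\succ0$.

For small $\delta$ we also have $Y-\mathscr G_{\hat L}(Y)\succeq I/2$, so $\hat L$ is admissible. Under this gain, $\mathbb E[x_k^\top Yx_k]$ increases by at most $\operatorname{Tr}(Y\Sigma)$ per step. Thus $\operatorname{Tr}X_{\hat L}\le C$, and (5) bounds the cost gap. ∎

**Remark 2.** Theorem 1 is a perturbation bound of a familiar kind (Mania, Tu, & Recht, 2019; Coppens & Patrinos, 2020). Unlike the dual problem of Guo et al. (2025), Problem 2 fixes $F$ by an equality. Their inequality constraint also admits $H^*-\frac12\mathscr T(P^*)$ as an optimizer, so it does not single out $H^*$.

## 4 Model-free implementation of the SDP

In this section $p>2$. We construct $\hat{\mathscr G}$ from bounded functions of the observed states.

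### 4.1 Data collection

Divide each trajectory into $\lfloor K/h\rfloor$ blocks of length $h$. A *probe of amplitude* $a\ge1$ is a block whose inputs are independent $\mathcal N(0,a^2I)$ vectors. From its last transition $(z,x^+)$, we record $\zeta=z/a$ and $x^+/a$.

A *schedule* is a finite deterministic list of amplitudes. At the start of each block, compute $V=1+\|x\|^2$. If $V\le V_*$, run the next probe on the list. At all other times, apply zero input. For the analysis, imagine that further independent trajectories are available after the $N$th.

**Lemma 3.** There are constants $V_*,c_*>0$ with the following properties on $\mathfrak S$.

(i) Given the past at the start of a probe, the law of $\zeta$ dominates $c_*\nu$.

(ii) Let $S$ be the sum of $a^r$ over the schedule. The expected sum of $\|u\|^r$ is at most $CS$. The probability that the schedule is unfinished after $j$ blocks is at most $(1+\kappa)2^{CS-j}$.

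**Proof.** We begin with (ii), whose first claim is immediate. Let $V_j$ be the value of $V$ at the start of block $j=0,1,\dots$. For a block with zero input,

$$\mathbb E[V_{j+1}\mid\text{past}]\le V_j/4+C_0$$

with a constant $C_0$. This follows from Assumption 3(ii) within a trajectory, and from $\mathbb E\|x_0\|^2\le\kappa$ at the end of one.

Take $V_*=4C_0$. The conditional expectation is then at most $V_j/2$ in a waiting block. In a probe it is at most $C_1a^2V_j$, for a constant $C_1\ge1$. Hence

$$2^jV_j\prod_{\text{probes before block }j}(2C_1a^2)^{-1},$$

stopped when the schedule ends, is a nonnegative supermartingale. Since $V_j\ge1$ and $\log_2(2C_1a^2)\le Ca^r$, Markov's inequality proves (ii). In particular, the extended experiment finishes almost surely.

For (i), condition also on the noises of the block. Then $\zeta$ is Gaussian with covariance $\mathcal C\mathcal C^\top\oplus I$ and mean $\operatorname{col}(x^{\rm free}/a,0)$, where $x^{\rm free}$ is the response to zero input. Both $\mathcal C$ and $x^{\rm free}$ have second moments at most $C$. By Assumption 3(i) and Markov's inequality, with probability at least $1/(2\kappa)$ the mean has norm at most $C$ and the covariance lies between $I/\kappa$ and $CI$. All such Gaussian densities have a common positive lower bound on $[-1,1]^d$. ∎

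### 4.2 Balancing weights

The law of $\zeta$ is unknown and changes with the amplitude. To combine different amplitudes, we reweight every group of probes so that it imitates the same law $\nu$. We use the even functions

$$f\equiv1,\qquad f_{kk}(\zeta)=\tfrac{45}4\big((\zeta^k)^2-\tfrac13\big),\qquad f_{kl}(\zeta)=\tfrac92\zeta^k\zeta^l\quad(k\ne l),$$

where superscripts denote coordinates. They are bounded by $8$ on the cube, and

$$\int f_{kl}\,d\nu=0,\qquad\int f_{kl}(\zeta)(\theta^\top\zeta)^2\,d\nu=\theta^k\theta^l\quad(\theta\in\mathbb R^d).$$

For functions of $\eta\in\mathbb R^d$, put

$$\|g\|_*=\Big(\int\frac{|g(\eta)|^{d+1}}{(1+\|\eta\|)^{d+1}}\,d\eta\Big)^{1/(d+1)}.$$

Given $\tau$ successive probes and one of the functions $f$, define $\mathscr E_0=0$ and

$$\mathscr E_j(\eta)=\mathscr E_{j-1}(\eta)+\lambda_j^fe^{\mathrm i\eta^\top\zeta_j}-\int f(\zeta)e^{\mathrm i\eta^\top\zeta}\,d\nu. \tag{8}$$

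Set $\lambda_j^f=0$ if $\zeta_j\notin[-1,1]^d$. Otherwise choose $\lambda^f_j\in[-8/c_*,8/c_*]$ to minimize $\|\mathscr E_j\|_*$. This is a scalar convex problem. The weight is determined before the last transition of probe $j$ takes place.

**Lemma 4.** Given the past at the start of the first probe, $\mathbb E\|\mathscr E_\tau\|_*^2\le C\tau$. Moreover, every partial derivative of order $|\iota|\le\bar p$ satisfies

$$|\partial^\iota\mathscr E_\tau(\eta)|\le C(1+\|\eta\|)\|\mathscr E_\tau\|_*. \tag{9}$$

**Proof.** Let $\nu_j$ be the law of $\zeta_j$ given the past at the start of probe $j$. By Lemma 3(i), the importance weight $f(\zeta_j)\frac{d\nu}{d\nu_j}(\zeta_j)$ is an allowed value of $\lambda_j^f$. With this value, the increment in (8) has conditional mean zero and norm at most $C$. The minimizing value does at least as well. Lemma 1 therefore gives

$$\mathbb E[\|\mathscr E_j\|_*^2\mid\text{past}]\le\|\mathscr E_{j-1}\|_*^2+C,$$

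which proves the first claim.

Fix a Schwartz function $\phi$ with $\int\phi(\eta)e^{-\mathrm i\eta^\top\zeta}d\eta=1$ for $\zeta\in[-1,1]^d$. Since $\mathscr E_\tau$ is the Fourier transform of a finite signed measure on this cube, $\partial^\iota\mathscr E_\tau=\mathscr E_\tau*\partial^\iota\phi$. Hölder's inequality and $1+\|\eta'\|\le(1+\|\eta\|)(1+\|\eta-\eta'\|)$ now give (9). ∎

### 4.3 Cancellation of the additive noise

Let $\xi$ range over the vectors $e_i+e_j$, $i\le j$, where the $e_i$ are the unit vectors of $\mathbb R^n$. The matrices $\xi\xi^\top$ form a basis of $\mathcal S^n$. For a fixed $\xi$, put $\theta=\Xi_0^\top\xi$ and $\omega=\xi^\top w_0$. The matrix to be estimated is $\mathscr G(\xi\xi^\top)=\mathbb E[\theta\theta^\top]$. Define

$$\varphi(\zeta)=\mathbb Ee^{\mathrm i\theta^\top\zeta},\qquad\chi(s)=\mathbb Ee^{\mathrm is\omega},\qquad\psi_f(s)=\int f(\zeta)\varphi(s\zeta)\,d\nu.$$

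Each $\psi_f$ is real and even, and $|\psi_1(s)-1|+|\chi(s)-1|\le Cs^2$. Choose a constant $s_0\le1/\bar p$ such that $\psi_1\ge1/2$ and $|\chi|\ge1/2$ on $\mathcal I=[0,\bar ps_0]$ throughout $\mathfrak S$.

For $f=f_{kl}$, set $\varrho=\psi_f/\psi_1$. Since $\psi_f(0)=\psi_f'(0)=0$,

$$-\varrho''(0)=-\psi_f''(0)=\mathbb E[\theta^k\theta^l]. \tag{10}$$

A *stage* consists of $\tau$ probes of one amplitude $a$. With $y_j=\xi^\top x_j^+/a$, it produces

$$\hat\psi_f(s)=\frac1\tau\sum_{j=1}^\tau\lambda^f_je^{\mathrm isy_j},\qquad\hat\varrho=\hat\psi_f/\hat\psi_1, \tag{11}$$

where division by zero returns zero. Just before the last transition of probe $j$, the conditional mean of $e^{\mathrm isy_j}$ is $\varphi(s\zeta_j)\chi(s/a)$. The unknown factor $\chi(s/a)$ cancels in (11), so every amplitude estimates the same function $\varrho$.

To approximate the derivative in (10), solve the Vandermonde system $\sum_{j=0}^{\bar p}d_jj^k=2\cdot\mathbf 1_{\{k=2\}}$, $0\le k\le\bar p$, and put

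$$D_sg=s^{-2}\sum_{j=0}^{\bar p}d_jg(js),\qquad\Delta_s=D_s-D_{2s}.$$

On polynomials of degree at most $\bar p$, we have $D_sg=g''(0)$ and $\Delta_sg=0$. We use $D_s$ for $s\le s_0$ and $\Delta_s$ for $s\le s_0/2$, so that all nodes lie in $\mathcal I$.

### 4.4 Choice of the amplitudes

Let $t=c_0T$ for a small constant $c_0$, and write $\varepsilon=\varepsilon(t)$. One *round* follows one of three designs.

**Design I** ($q\ge p_4$ or $r>q$). Put $s=s_0\varepsilon^{1/(p-2)}$. Use one stage with $a=1$ and $\tau=\lceil t\rceil$. Return $-\operatorname{Re}D_s\hat\varrho$.

**Design II** ($r=q<p_4$). With the same $s$, put $\Lambda=\lceil\frac{p_4-q}{2q}\log_2(1/s)\rceil$. For $1\le\ell\le\Lambda$, use a stage with

$$a_\ell=2^\ell,\qquad\tau_\ell=\lceil t/(\Lambda2^{\ell q})\rceil.$$

Return $-\operatorname{Re}\Lambda^{-1}\sum_\ell D_s\hat\varrho_\ell$.

**Design III** ($r<q<p_4$). Put $\Lambda=\lceil\log_2(1/\varepsilon)/(p-2)\rceil$. For $0\le\ell\le\Lambda$, use a stage with

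$$s_\ell=s_02^{-\ell},\qquad a_\ell=2^{\ell(p/q-1)},\qquad\tau_\ell=\lceil\varepsilon^{-2}2^{\ell(4-p)}\rceil.$$

Return $-\operatorname{Re}\big(D_{s_0}\hat\varrho_0+\sum_{\ell\ge1}\Delta_{s_\ell}\hat\varrho_\ell\big)$.

**Algorithm 1** (Multilevel model-free SDP algorithm).

1. Execute $b=\lceil8\ln(2n^2d^2/\beta)\rceil$ rounds as a single schedule.
2. For each $\xi$ and $(k,l)$, set the $(k,l)$ entry of $\hat{\mathscr G}(\xi\xi^\top)$ to the median of the $b$ returned values. The same probes serve all entries. Extend $\hat{\mathscr G}$ linearly.
3. Solve Problem 2 and return $\hat L=-\hat F_{22}^{-1}\hat F_{12}^\top$. Return zero if the schedule is unfinished or this gain is undefined.

**Remark 3.** Each ingredient has precedents. Characteristic functions are a standard tool in random coefficient regression (Beran, Feuerverger, & Hall, 1996; Holzmann & Meister, 2020), and their ratios appear in deconvolution with an unknown error law (Johannes, 2009). Rule (8) is a form of Blackwell's (1956) approachability strategy. It is related to balancing weights (Hirshberg & Wager, 2021) and to the sequential weights of Deshpande, Mackey, Syrgkanis, and Taddy (2018). Design III follows the multilevel Monte Carlo principle of Giles (2008), with input effort in place of computing time. The median step goes back to Nemirovsky and Yudin (1983).

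## 5 Robustness analysis

We first bound the error of one stage, then that of the algorithm, and finally that of an arbitrary method from below.

### 5.1 Error of one stage

For $\mu>0$ and $k=\lceil\mu\rceil-1$, let $\|g\|_{(\mu)}$ be the Hölder norm on $\mathcal I$. It is the sum of the supremum norms of $g,\dots,g^{(k)}$ and the Hölder constant of $g^{(k)}$ with exponent $\mu-k$. Since $\min\{1,x\}\le x^{\mu-k}$, for $X\ge1$ and $\mu\le p$ we have

$$\sup_{\mathcal I}|g^{(j)}|\le X^j\ \ (0\le j\le\bar p)\quad\Longrightarrow\quad\|g\|_{(\mu)}\le CX^\mu. \tag{12}$$

Taylor's formula gives

$$\begin{aligned}
|\Delta_sg|&\le Cs^{\mu-2}\|g\|_{(\mu)}&&(\mu\le p),\\
|D_sg|&\le Cs^{\mu-2}\|g\|_{(\mu)}&&(\mu\le2),\\
|D_sg-g''(0)|&\le Cs^{p-2}\|g\|_{(p)}.
\end{aligned} \tag{13}$$

Put $\vartheta=1+\sqrt d\|\theta\|$ and $\varpi=1+|\omega|$, so that $\mathbb E\vartheta^p+\mathbb E\varpi^q\le C$. Integrating (12) gives $\|\psi_f\|_{(p)}\le C$. Because $\psi_1\ge1/2$, the same bound holds for $1/\psi_1$, $\varrho$ and $\varrho/\psi_1$.

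**Lemma 5.** Let $p>2$, and condition on the past at the start of a stage. Let $\mathsf D=D_s$ with $(\mu,\mu')=(2,p_4/2)$, or let $\mathsf D=\Delta_s$ with $(\mu,\mu')=(p,p-1)$. Then

$$\mathsf D\hat\varrho-\mathsf D\varrho=\mathsf M+\mathsf B+\mathsf R,$$

where $\mathsf M$ has mean zero and is determined by the end of the stage, and

$$\mathbb E|\mathsf M|^2\le\frac C{\tau s^4}\Big(\mathbb E\min\{1,s\vartheta\}^{2\mu}+\mathbb E\min\{1,s\varpi/a\}^4\Big). \tag{14}$$

Furthermore, there is an event $\Omega$ such that

$$\mathbb E|\mathsf B|\le\frac{Cs^{\mu'-2}}{\sqrt\tau},\qquad\mathbb E[|\mathsf R|\mathbf 1_\Omega]\le\frac C{\tau s^2},\qquad\mathbb P(\Omega^c)\le\frac C\tau. \tag{15}$$

**Proof.** *Step 1: Decomposition.* For $s'\in\mathcal I$, write $\hat\psi_f(s')/\chi(s'/a)=\psi_f(s')+\delta_f(s')$. Then $\delta_f=\mathsf m_f+\mathsf b_f$, where

$$\mathsf m_f(s')=\frac1\tau\sum_j\lambda^f_j\Big(\frac{e^{\mathrm is'y_j}}{\chi(s'/a)}-\varphi(s'\zeta_j)\Big),\qquad\mathsf b_f(s')=\frac1\tau\int\mathscr E_\tau(s'\theta)\,\mathbb P_\theta(d\theta),$$

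and $\mathbb P_\theta$ is the law of $\theta$. The summands of $\mathsf m_f$ are bounded martingale differences. We have

$$\hat\varrho-\varrho=\frac{\delta_f-\varrho\delta_1}{\psi_1+\delta_1}$$

whenever the denominator is nonzero. Define

$$\mathsf M=\mathsf D\Big[\frac{\mathsf m_f-\varrho\,\mathsf m_1}{\psi_1}\Big],\qquad\mathsf B=\mathsf D\Big[\frac{\mathsf b_f-\varrho\,\mathsf b_1}{\psi_1}\Big],$$

and let $\mathsf R$ be the remainder.

*Step 2: Imbalance and remainder.* By (9), the $j$th derivative of $s'\mapsto\mathscr E_\tau(s'\theta)$ is at most $C\vartheta^{j+1}\|\mathscr E_\tau\|_*$ in modulus. Hence (12) gives

$$\|\mathsf b_f\|_{(p-1)}\le C\,\mathbb E[\vartheta^p]\,\|\mathscr E_\tau\|_*/\tau.$$

Since $p_4/2\le\min\{2,p-1\}$, Lemma 4 and (13) yield the bound on $\mathsf B$.

We also obtain $\mathbb E|\delta_f(s')|^2\le C/\tau$ at each node of $\mathsf D$, and likewise for $\delta_1$. Let $\Omega$ be the event that $|\delta_1|\le1/4$ at all nodes. Then $\mathbb P(\Omega^c)\le C/\tau$. On $\Omega$,

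$$|\mathsf R|\le Cs^{-2}\sum_{\text{nodes}}\big(|\delta_1|^2+|\delta_f|^2\big).$$

This proves (15).

*Step 3: Martingale term.* Fix $\zeta\in[-1,1]^d$ and $g\in\{1/\psi_1,\varrho/\psi_1\}$. Set

$$G_1(s')=g(s')e^{\mathrm is'\theta^\top\zeta},\qquad G(s')=G_1(s')\frac{e^{\mathrm is'\omega/a}}{\chi(s'/a)}.$$

The weights are bounded and vanish off the cube. By orthogonality of martingale differences, (14) therefore follows from

$$s^2|\mathsf DG|\le C\big(\min\{1,s\vartheta\}^\mu+\min\{1,s\varpi/a\}^2\big). \tag{16}$$

If $s\vartheta>1$ or $s\varpi/a>1$, this holds because $|G|\le C$. Otherwise, $\chi(s'/a)=1+O(s^2/a^2)$ gives, at all nodes,

$$G(s')=G_1(s')(1+\mathrm is'\omega/a)+O\big((s\varpi/a)^2\big).$$

By (12), $\|G_1\|_{(\mu)}\le C\vartheta^\mu$. Replacing $G_1$ by its Taylor polynomial at zero of degree $\lceil\mu\rceil-1$ thus adds an error $O((s\vartheta)^\mu)$.

For $\mathsf D=\Delta_s$, the resulting polynomial has degree at most $\bar p$ and is annihilated. For $\mathsf D=D_s$, it is quadratic with leading coefficient $O(\vartheta\varpi/a)$. Its contribution to $s^2|D_sG|$ is at most $C(s\vartheta)(s\varpi/a)$, which is bounded by the right side of (16). ∎

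The cancellation in (16) is what makes several amplitudes useful. In a correction $\Delta_s$, the multiplicative noise contributes only $O(s^p)$ to the bracket in (14). Few probes are then needed, and they can be made large enough to suppress the additive noise.

### 5.2 Error of the algorithm

**Theorem 2.** Let $p>2$, $q,r\ge2$, and let Assumptions 1–3 hold. There are constants $c_0,C,T_0$ such that the following holds for every $\beta\in(0,0.1)$ and all $N,K$ with $T\ge T_0$. Algorithm 1 satisfies (6). With probability at least $1-\beta$, its gain is admissible and

$$\|\hat L-L^*\|_F+\|\hat F-H^*\|+\|\hat M-P^*\|\le C\varepsilon(T),\qquad J(\hat L)-J(L^*)\le C\varepsilon(T)^2.$$

**Proof.** We work in the extended experiment and take $t$ large. Let $\mathsf c=1/\Lambda$ in Design II and $\mathsf c=1$ otherwise. Steps 1–3 establish the following bounds for the sums over the stages of one round, with constants independent of $c_0$:

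$$\sum\tau a^r\le Ct,\qquad\sum\mathsf c^2\,\mathbb E|\mathsf M|^2\le C\varepsilon^2,\qquad\sum\mathsf c\,\mathbb E|\mathsf B|\le C\varepsilon,\qquad\sum\frac1{\tau s^2}\le C\varepsilon. \tag{17}$$

We use an elementary estimate. For fixed $g>1$ and $0<e<e'$, summing two geometric series gives

$$\sum_{\ell\in\mathbb Z}g^{\ell e}\min\{1,g^{-\ell}X\}^{e'}\le CX^e\qquad(X\ge0). \tag{18}$$

*Step 1: Design I.* Put $\bar q=\min\{p,q,4\}$. In this design (7) reads $\varepsilon=t^{-(p-2)/(2p-\bar q)}$. Thus $t\asymp s^{\bar q-2p}$ and $\varepsilon\asymp s^{p-2}$. Lemma 5 gives

$$\mathbb E|\mathsf M|^2+(\mathbb E|\mathsf B|)^2\le Cs^{\bar q-4}/t\le C\varepsilon^2.$$

Also $1/(ts^2)\le Cs^{2p-\bar q-2}\le C\varepsilon$. The first bound of (17) is immediate.

*Step 2: Design II.* Here $\Lambda\asymp\ln t$, $t\Lambda\asymp s^{q-2p}$ and $2^{\Lambda q}\le Cs^{-(p_4-q)/2}$. Hence $\sum\tau_\ell a_\ell^r\le t+C2^{\Lambda q}\le Ct$. By (14) and (18),

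$$\frac1{\Lambda^2}\sum_\ell\mathbb E|\mathsf M_\ell|^2\le\frac C{t\Lambda s^4}\sum_\ell2^{\ell q}\Big(s^{p_4}+\mathbb E\min\{1,2^{-\ell}s\varpi\}^4\Big)\le\frac{Cs^{q-4}}{t\Lambda}\le C\varepsilon^2.$$

The other two sums satisfy

$$\frac1\Lambda\sum_\ell\mathbb E|\mathsf B_\ell|\le\frac{Cs^{p_4/2-2}2^{\Lambda q/2}}{\sqrt{t\Lambda}}\le\frac{Cs^{q/2-2}}{\sqrt{t\Lambda}}\le C\varepsilon,$$

$$\sum_\ell\frac1{\tau_\ell s^2}\le\frac{C\Lambda2^{\Lambda q}}{ts^2}\le C\Lambda^2s^{(p-q)/2}s^{p-2}\le C\varepsilon.$$

*Step 3: Design III.* Here $a_\ell^r=2^{\ell\gamma}$ and $2^{\Lambda(p-2)}\asymp1/\varepsilon$. For $\ell\le\Lambda$ we have $\varepsilon^{-2}2^{\ell(4-p)}\ge c2^{\ell p}$, so rounding changes $\tau_\ell$ by at most a constant factor. Therefore

$$\sum_\ell\tau_\ell a_\ell^r\le C\varepsilon^{-2}\sum_{\ell=0}^\Lambda2^{\ell(\gamma+4-p)}\le C\begin{cases}\varepsilon^{-2},&p-4>\gamma,\\ \varepsilon^{-2}\ln(1/\varepsilon),&p-4=\gamma,\\ \varepsilon^{-(p+\gamma)/(p-2)},&p-4<\gamma.\end{cases}$$

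By (7), this is at most $Ct$ in each case.

Stage $0$ obeys the other bounds of (17), since $s_0$ is a constant and $\tau_0\ge\varepsilon^{-2}$. For $\ell\ge1$, note that $s_\ell/a_\ell=s_02^{-\ell p/q}$. Applying (14), and then (18) with $g=2$ and $g=2^{p/q}$, gives

$$\begin{aligned}\sum_{\ell\ge1}\mathbb E|\mathsf M_\ell|^2&\le C\varepsilon^2\sum_{\ell\ge1}2^{\ell p}\Big(\mathbb E\min\{1,2^{-\ell}\vartheta\}^{2p}+\mathbb E\min\{1,2^{-\ell p/q}\varpi\}^4\Big)\\&\le C\varepsilon^2(\mathbb E\vartheta^p+\mathbb E\varpi^q)\le C\varepsilon^2.\end{aligned}$$

Because $p>2$,

$$\sum_{\ell\ge1}\mathbb E|\mathsf B_\ell|\le C\varepsilon\sum_{\ell\ge1}2^{\ell(1-p/2)}\le C\varepsilon,\qquad\sum_\ell\frac1{\tau_\ell s_\ell^2}\le C\varepsilon^2\sum_{\ell=0}^{\Lambda}2^{\ell(p-2)}\le C\varepsilon.$$

*Step 4: Accuracy of the medians.* If every $\hat\varrho$ is replaced by $\varrho$, a round returns $-D_s\varrho$, with $s=s_\Lambda$ in Design III. By (10) and (13), this is within $C\varepsilon$ of the desired entry.

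The terms $\mathsf M$ of different stages are orthogonal. The events $\Omega^c$ have total probability at most $C\sum1/\tau\le C\varepsilon$. Thus (17) and Markov's inequality show that, given the past at the start of a round, its error in any fixed entry exceeds $C\varepsilon$ with probability at most $1/4$.

By the Azuma–Hoeffding inequality, the corresponding median has error above $C\varepsilon$ with probability at most $e^{-b/8}$. There are at most $n^2d^2$ entries. Consequently, with probability at least $1-\beta/2$,

$$\|(\hat{\mathscr G}-\mathscr G)(M)\|\le C\varepsilon\|M\|\quad\text{for all }M.$$

*Step 5: Input budget and duration.* By (17), the full schedule has $S\le Cbt\le Cc_0NK$. At least $NK/(2h)$ blocks are available. For small $c_0$, Lemma 3(ii) gives (6) and bounds the probability of an unfinished schedule by $(1+\kappa)2^{-NK/(4h)}$. This is at most $\beta/2$ when $T\ge T_0$.

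When the schedule finishes in time, the actual and extended experiments agree. Since $\varepsilon(c_0T)\le C\varepsilon(T)$ and $\varepsilon(T)\to0$, Theorem 1 completes the proof. ∎

**Remark 4.** Unlike Theorems 4 and 5 of Guo et al. (2025), Theorem 2 places no condition on the realized data or on the estimate. Its proof does not use that $v_k$ is scalar. It applies unchanged to i.i.d. matrices $\Xi_k$ that are independent of $x_0$ and the additive noise and satisfy $\mathbb E\|\Xi_k\|^p\le\kappa$, with $\mathcal C$ and $\Phi$ defined accordingly.

### 5.3 Optimality of the rate

**Theorem 3.** Let $p,q,r\ge2$, $W=I$ and $n+1\le h\le K$. Let $\kappa$ exceed a constant depending on $n,h,p,q$. There are $c,T_0>0$ such that the following holds for $\beta\in(0,0.1)$ and $T\ge T_0$. For every method satisfying (6), some system in $\mathfrak S$ has

$$\mathbb P\big(\|\hat L-L^*\|_F\ge c\,\varepsilon(T)\big)>\beta.$$

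On this event, either $\hat L$ is inadmissible or $J(\hat L)-J(L^*)\ge c^2\varepsilon(T)^2$. For $p=2$, $\varepsilon(T)=1$.

**Proof.** *Step 1: The plant.* Consider

$$x^1_{k+1}=\tfrac14x_k^1+(1+v_k)u_k^1+w_k^1,\qquad x^j_{k+1}=x_k^{j-1}+w_k^j\quad(2\le j\le n). \tag{19}$$

Let $x_0\sim\mathcal N(0,I)$. The coordinates of $w_k$ are independent, and standard normal for $j\ge2$. All laws used below have $\sigma\le1$ and $\mathbb P(v_k=0)\ge1/2$.

With probability at least $2^{-h}$, all the multiplicative noises in a block vanish. Since the nominal chain is controllable, Assumption 3(i) holds. Also $\Phi=A^h$ has norm at most $1/2$, so Assumption 3(ii) holds for every $K$.

Put $\bar Q=\sum_{j=0}^{n-1}\alpha^j$. Equation (3) has a diagonal solution with $P_j=\sum_{i=0}^{n-j}\alpha^i$ for $j\ge2$ and

$$P_1=\bar Q+\min_l\big\{l^2+\alpha P_1[(\tfrac14+l)^2+\sigma l^2]\big\}.$$

The minimum lies in $[0,\alpha P_1/16]$, so a solution $P_1\in[\bar Q,2\bar Q]$ exists by continuity. The minimizer $l$ is the only nonzero entry of $L^*$, and $(\frac14+l)^2+\sigma l^2\le1/16$. Assumption 2 therefore holds with $Y=\operatorname{diag}(2n,n-1,\dots,1)$.

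Explicitly,

$$l=-\frac{\alpha P_1}{4(1+\alpha P_1(1+\sigma))}\in[-\tfrac14,-c],\qquad\frac{\bar Q}{P_1}=1-\frac\alpha{16}-\frac{\alpha l}4.$$

Eliminating $P_1$ gives

$$\sigma=-\frac1{4l}-1-\frac{1-\alpha/16-\alpha l/4}{\alpha\bar Q}.$$

This function of $l$ is Lipschitz on $[-\frac14,-c]$. Hence two variances $\sigma,\sigma'$ give optimal gains at distance at least $c|\sigma-\sigma'|$.

*Step 2: The noises.* Take the finite mixtures

$$v\sim\Big(1-\sum_{\ell\ge1}\mu_\ell\Big)\delta_0+\sum_{\ell\ge1}\mu_\ell\,\mathcal N(0,\Gamma_\ell^2),\qquad w^1\sim\sum_{j\ge0}\pi_j\,\mathcal N(0,4^j),$$

where $\delta_0$ is the point mass at zero, $\Gamma_\ell\ge1$, and

$$\sum_\ell\mu_\ell\le\tfrac12,\qquad\sum_\ell\mu_\ell\Gamma_\ell^p\le1,\qquad\sum_{j\ge1}2^{jq}\pi_j\le\tfrac12. \tag{20}$$

The weight $\pi_0\ge1/2$ carries the remaining mass. A second system is obtained by replacing $\mu_\ell$ with $(1-\epsilon_\ell)\mu_\ell$, where $0\le\epsilon_\ell\le1/2$. Both systems belong to $\mathfrak S$ for large $\kappa$, and

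$$\sigma-\sigma'=\sum_\ell\epsilon_\ell\mu_\ell\Gamma_\ell^2.$$

Fix an input value $u=u_k^1$ and put $\bar u=\max\{1,|u|\}$. Let $g$ and $g'$ be the densities of $uv+w^1$ in the two systems. Let $j_\ell$ be the least $j\ge0$ with $2^j\ge2|u|\Gamma_\ell$, so that $2^{j_\ell}\le4\bar u\Gamma_\ell$. With $1/0=\infty$, we claim that

$$\mathrm{KL}(g'\|g)^{1/2}\le C\sum_\ell\epsilon_\ell\mu_\ell\min\{1/\mu_\ell,\,1/\pi_{j_\ell}\}^{1/2}. \tag{21}$$

Let $g_0$ be the density of $w^1$, and let $g_\ell$ be its convolution with $\mathcal N(0,u^2\Gamma_\ell^2)$. Then

$$g'-g=\sum_\ell\epsilon_\ell\mu_\ell(g_0-g_\ell),\qquad g\ge g_0/2,\qquad g\ge\mu_\ell g_\ell.$$

Since $\mathrm{KL}(g'\|g)\le\int(g'-g)^2/g$, Minkowski's inequality reduces (21) to the bound $\int g_\ell^2/g_0\le C/\pi_{j_\ell}$.

For centered Gaussian densities $\phi_1,\phi_2$ with variance ratio $\rho<2$, we have $\int\phi_1^2/\phi_2=(\rho(2-\rho))^{-1/2}$. Split the mixture $g_\ell$ into two parts.

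- Compare each component of index $j\ge j_\ell$ with component $j$ of $g_0$. Then $\rho\in[1,5/4]$. By the Cauchy–Schwarz inequality, this part contributes at most $C$.
- Compare each component of index $j<j_\ell$ with component $j_\ell$ of $g_0$. Minimality of $j_\ell$ gives $\rho\in[1/16,5/4]$. By convexity, this part contributes at most $C/\pi_{j_\ell}$.

This proves (21).

*Step 3: The four regimes.* We show that, for any fixed $c_2>0$ and all large $T$, the parameters can be chosen so that

$$\mathrm{KL}(g'\|g)\le c_2\bar u^r/T\quad\text{for all }u,\qquad\sigma-\sigma'\ge c\,\varepsilon(T), \tag{22}$$

with $c$ depending also on $c_2$. Below, $c_1$ is a sufficiently small constant, and unspecified weights $\pi_j$, $j\ge1$, are zero.

*Case (a).* Use one component with $\Gamma_1=1$, $\mu_1=1/2$ and $\epsilon_1=c_1T^{-1/2}$. Then (21) gives $\mathrm{KL}\le Cc_1^2/T$, and (22) follows.

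*Case (b).* Put $\Lambda=\lceil\log_2T/(4(p-2))\rceil$ and $\epsilon=c_1(\Lambda/T)^{1/2}$. For $1\le\ell\le\Lambda$ and $1\le j\le\Lambda p/q$, take

$$\Gamma_\ell=2^\ell,\qquad\mu_\ell=2^{-\ell p}/\Lambda,\qquad\epsilon_\ell=\epsilon2^{\ell(p-2)},\qquad\pi_j=\frac{q\,2^{-jq}}{2p\Lambda}.$$

Then (20) holds, $\epsilon_\ell\le1/2$ for large $T$, and $\sigma-\sigma'=\epsilon$.

The minimum in (21) is at most $C\Lambda\min\{2^{\ell p},\bar u^q2^{\ell q}\}$. This is also true when $j_\ell>\Lambda p/q$, because then $2^{\ell p}\le(4\bar u2^\ell)^q$. Thus

$$\mathrm{KL}^{1/2}\le\frac{C\epsilon}{\sqrt\Lambda}\sum_\ell\min\big\{2^{\ell(p-4)/2},\ \bar u^{q/2}2^{\ell(q-4)/2}\big\}.$$

Since $q<4<p$, the terms first increase and then decrease geometrically, with the change at $2^{\ell(p-q)}=\bar u^q$. The sum is at most $C\bar u^{q(p-4)/(2(p-q))}=C\bar u^{r/2}$, where we used $p-4=r(p-q)/q$. This proves (22).

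*Cases (c) and (d).* Use one component with $\Gamma_1=\Gamma\ge2$, $\mu_1=\Gamma^{-p}$ and $\epsilon_1=1/2$. Then $\sigma-\sigma'=\Gamma^{2-p}/2$. Put $\Lambda=1$ in case (c) and $\Lambda=\log_2\Gamma$ in case (d). We will obtain

$$\mathrm{KL}\le C\Lambda\Gamma^{-p-\gamma}\bar u^r. \tag{23}$$

If $q\ge p$, then $\gamma=0$, and (23) follows from (21) with $\pi_0=1$. If $q<p$, take

$$\pi_j=c\Lambda^{-1}\Gamma^{\gamma-p}\min\{1,(\Gamma2^{-j})^r\}\qquad(1<2^j\le\Gamma^{p/q}).$$

Over this range, the sum $\sum_j2^{jq}\min\{1,(\Gamma2^{-j})^r\}$ is $O(\Gamma^q)$ for $r>q$, $O(\Gamma^q\log_2\Gamma)$ for $r=q$, and $O(\Gamma^{r+p-pr/q})$ for $r<q$. Each of these is $O(\Lambda\Gamma^{p-\gamma})$, so (20) holds for small $c$.

If $2^{j_1}\le\Gamma^{p/q}$, then $1/\pi_{j_1}\le C\Lambda\Gamma^{p-\gamma}\bar u^r$. Otherwise $4\bar u>\Gamma^{p/q-1}$, and $1/\mu_1\le C\Gamma^{p-\gamma}\bar u^r$. In either event (21) gives (23).

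Choosing $\Gamma^{p+\gamma}=T/c_1$ in case (c), and $\Gamma^{p+\gamma}=T\ln T/c_1$ in case (d), proves (22).

*Step 4: Testing.* Let $\mathbb P,\mathbb P'$ be the laws of the whole experiment under the two systems. The input rule and the initial law are the same under both. The chain rule, (22) and (6) give

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le c_2(1+\kappa)NK/T=\tfrac14\ln(1/\beta)$$

for $c_2=1/(4(1+\kappa))$. Consider the test that selects the system whose optimal gain is closer to $\hat L$. By Lemma 2, its two error probabilities sum to at least $\frac12\beta^{1/4}>2\beta$. By Step 1 and (22), an error of this test implies $\|\hat L-L^*\|_F\ge c\,\varepsilon(T)$.

The claim on the cost follows from (5), since $H_{22}^*\succeq I$ and $X_{\hat L}\succeq I$. ∎

**Remark 5.** For $p=2$, Theorem 3 excludes any vanishing error bound that is uniform over noises with bounded variances. A guarantee of the form stated by Guo et al. (2025) therefore needs a tail condition. Moreover, the construction of case (a) is valid for all $p,q$ and does not use (6). Increasing the exploration intensity cannot reduce the worst-case error below order $T^{-1/2}$.

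For $q\ge p$, the proof is essentially the classical two-point argument for heavy-tailed means (Devroye, Lerasle, Lugosi, & Oliveira, 2016). For $q<p$, the additive noise is constructed to hide the rare large values of $v_k$ across a whole range of input amplitudes.

## 6 Examples

We evaluate the minimax order (7) in the setting of Theorem 3, with $p>2$. The entries are consequences of Theorems 2 and 3, and no simulation is involved.

| $(p,q)$ | $r>q$, which includes Gaussian probing | Power constraint, $r=2$ |
|---|---|---|
| $(4,4)$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $(8,3)$ | $T^{-6/13}$ | $T^{-1/2}$ |
| $(6,3)$ | $T^{-4/9}$ | $(\ln T/T)^{1/2}$ |
| $(4,3)$ | $T^{-2/5}$ | $T^{-3/7}$ |
| $(4,2)$ | $T^{-1/3}$ | $(T\ln T)^{-1/3}$ |
| $(3,3)$ | $T^{-1/3}$ | $T^{-1/3}$ |

For $r>q$, the order $T^{-1/2}$ holds exactly when $\min\{p,q\}\ge4$. For $r=2$ and $q<4$, the condition $p-4>\gamma$ becomes

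$$\frac1p+\frac1q<\frac12.$$

In particular, Gaussian multiplicative noise allows the order $T^{-1/2}$ as soon as the additive noise has a bounded moment of any order above two. Whenever $q<\min\{p,4\}$, the order for $r=2$ is strictly smaller than the order for $r>q$.

For comparison, averaging squares of a variable with $q<4$ moments has the optimal robust rate $T^{-(1-2/q)}$ (cf. Devroye et al., 2016). For $q<\min\{p,4\}$, even Design I is faster, because

$$\frac{p-2}{2p-q}-\Big(1-\frac2q\Big)=\frac{(4-q)(p-q)}{q(2p-q)}>0.$$

## 7 Conclusions

We have determined the minimax order of the gain error in model-free stochastic LQR, as a function of the sample size, the confidence level, two noise moment exponents and the input moment exponent. The result holds for fixed dimensions under Assumptions 1–3, with the lower bound established for identity weights. One SDP attains the order, and its gain is stabilizing with high probability. The sharp dependence on the dimensions, adaptation to unknown $p$ and $q$, and single trajectories of unstable plants are not covered here.

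## References

Ait Rami, M., & Zhou, X. Y. (2000). Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls. *IEEE Transactions on Automatic Control, 45*(6).

Ball, K., Carlen, E. A., & Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae, 115*.

Beran, R., Feuerverger, A., & Hall, P. (1996). On nonparametric estimation of intercept and slope distributions in random coefficient regression. *Annals of Statistics, 24*(6).

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics, 6*(1).

Coppens, P., & Patrinos, P. (2020). Sample complexity of data-driven stochastic LQR with multiplicative uncertainty. arXiv:2005.12167.

Coppens, P., & Patrinos, P. (2022). Provably stable learning control of linear dynamics with multiplicative noise. arXiv:2207.06062.

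Deshpande, Y., Mackey, L., Syrgkanis, V., & Taddy, M. (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

Devroye, L., Lerasle, M., Lugosi, G., & Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics, 44*(6).

Di, B., & Lamperski, A. (2021). Confidence bounds on identification of linear systems with multiplicative noise. *American Control Conference*.

Farjadnasab, M., & Babazadeh, M. (2022). Model-free LQR design by Q-function learning. *Automatica, 137*.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research, 56*(3).

Guo, J., Jiang, X., & Zhang, W. (2025). Model-free stochastic linear quadratic control for discrete-time systems with multiplicative and additive noises via semidefinite programming. arXiv:2512.20911.

Hirshberg, D. A., & Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics, 49*(6).

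Holzmann, H., & Meister, A. (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli, 26*(4).

Johannes, J. (2009). Deconvolution with unknown error distribution. *Annals of Statistics, 37*(5A).

Kanakeri, V., & Mitra, A. (2025). Outlier-robust linear system identification under heavy-tailed noise. *Learning for Dynamics and Control Conference*.

Lai, J., Xiong, J., & Shu, Z. (2023). Model-free optimal control of discrete-time systems with additive and multiplicative noises. *Automatica, 147*.

Lee, D., & Hu, J. (2019). Primal-dual Q-learning framework for LQR design. *IEEE Transactions on Automatic Control, 64*(9).

Liu, Z., & Wang, L. (2026). Two-stage least-squares identification of linear systems with multiplicative noise. arXiv:2612.34540.

Mania, H., Tu, S., & Recht, B. (2019). Certainty equivalence is efficient for linear quadratic control. *Advances in Neural Information Processing Systems, 32*.

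Nemirovsky, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Xing, Y., Gravell, B., He, X., Johansson, K. H., & Summers, T. (2022). Identification of linear systems with multiplicative noise from multiple trajectory data. *Automatica, 144*.

Yang, X., & Shin, S. (2026). Learning linear systems under heavy-tailed noise: A non-asymptotic analysis from a single trajectory. arXiv:2610.00637.
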